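# A short proof of robust approximate optimality conditions for multiobjective fractional semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Feng and Teo characterized the robust approximate weakly efficient solutions of an uncertain multiobjective fractional semi-infinite problem by means of ε-subdifferentials. Their theorem concerns finite convex numerators and constraints, finite concave denominators that are positive on the feasible set, tolerances not exceeding the objective values, and a closed convex cone constraint qualification. We give a short proof of the whole theorem. One separation argument in a space of affine minorants, applied twice, replaces the scalarization theorem, the robust Farkas lemma and the calculus of conjugate functions. Only three elementary facts of finite-dimensional convexity are quoted. The associated approximate saddle point theorem follows at once.

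**Keywords** Robust optimization · Approximate efficient solutions · Fractional semi-infinite optimization · Affine minorants

## 1 Introduction

A fractional optimization problem asks for the minimization of one or several ratios. Since the work of Dinkelbach [1], such problems have usually been treated by replacing each ratio with a parametrized difference. When the constraints contain uncertain parameters, robust optimization [2] requires them to hold for every admissible value of those parameters.

Approximate optimality conditions are known for several models of this kind. Robust problems with one ratio were studied by Lee and Lee [3] and, with infinitely many constraints, by Zeng et al. [4]. Deterministic problems with several ratios were treated by Kim et al. [5] and, in the semi-infinite case, by Moustaid and Dali [6]. Sun, Feng and Teo [7, Theorem 3.1] handled uncertainty, several ratios and infinitely many constraints together. For convex numerators and constraints and concave denominators, they characterized robust $\epsilon$-weakly efficient solutions under a constraint qualification (RCQC). This qualification belongs to the family of closed cone conditions developed in [8, 9].

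The proof in [7] has several stages. After the parametric reduction, it invokes a scalarization theorem [10] and a robust Farkas lemma [11]. It then applies the sum rule for epigraphs of conjugates to the objectives and to the constraints. Finally, it uses the representation of these epigraphs by ε-subdifferentials.

The purpose of this paper is to prove the same theorem without quoting any of these results. We place the objective weights and the affine minorants of the weighted functions in a single cone, and separate the image of a compact base of this cone from a cone describing the constraints. This gives Lemma 3.1. Its first application produces all the multipliers together. Its second application produces affine minorants of the individual terms of the Lagrangian whose sum is zero. The two optimality conditions are then the gradient and the value of this sum. No limiting argument, closure operation or subdifferential calculus is needed.

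The ingredients are classical. Lemma 3.1 is a theorem of the alternative in the tradition of Fan, Glicksberg and Hoffman [12] and of the semi-infinite Motzkin theorem [13]. It could be deduced from the standard results listed above, and we do not claim it as a new fact. Separation of cones through a compact base is also standard; see Klee [14]. The closest argument we know is that of Goberna and Kanzi [15, Theorem 2], who treat exact weakly efficient solutions by separating the convex hull of the objective subgradients at the solution from a closed cone. For duality statements in terms of affine minorants, see Simons [16]. Reading an affine minorant as an ε-subgradient is the idea behind the epigraph formula used by Jeyakumar [17]. Our contribution is the direct proof of the lemma and the observation that it performs all the main steps of [7, Theorem 3.1].

Section 2 fixes the notation and the problem. Section 3 proves the optimality theorem, Section 4 derives the saddle point theorem, and Section 5 concludes.

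## 2 Preliminaries

Let $\mathcal A$ be the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$. Inequalities between functions are understood pointwise on $\mathbb R^n$ unless a subset is specified. We write $\delta_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere. For $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ finite at $\bar x$ and $\gamma\ge0$, put

$$\partial_\gamma\psi(\bar x):=\{\xi\in\mathbb R^n\mid \psi(x)-\psi(\bar x)\ge\langle\xi,x-\bar x\rangle-\gamma,\ \forall x\in\mathbb R^n\}.$$

Let $\psi^*(\xi):=\sup_x\{\langle\xi,x\rangle-\psi(x)\}$. By this definition, the linear isomorphism $(\xi,r)\mapsto\langle\xi,\cdot\rangle-r$ identifies $\operatorname{epi}\psi^*$ with $\{a\in\mathcal A\mid a\le\psi\}$, the set of affine minorants of $\psi$.

We use the following facts about finite-dimensional spaces [18, Corollary 11.4.2, Theorems 17.2 and 23.4].

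- **(F1)** If $D$ and $E$ are disjoint nonempty convex sets, with $D$ compact and $E$ closed, then $\max_D\theta<\inf_E\theta$ for some linear functional $\theta$.
- **(F2)** The convex hull of a compact set is compact.
- **(F3)** If $\psi:\mathbb R^n\to\mathbb R$ is convex and $x\in\mathbb R^n$, then $\psi$ has a *tangent* at $x$, that is, an affine minorant $a$ with $a(x)=\psi(x)$.

We now describe the problem. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $T$ be an index set, and let $V_t\subseteq\mathbb R^q$, $t\in T$, be nonempty uncertainty sets. Put $V:=\prod_{t\in T}V_t$, and let $\mathbb R^{(T)}_+$ be the set of finitely supported nonnegative families indexed by $T$. Consider

$$\text{(UMFP)}\qquad \min_{x\in C}\left\{\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)\ \Big|\ h_t(x,v_t)\le0,\ \forall t\in T\right\},$$

whose robust feasible set is

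$$F:=\{x\in C\mid h_t(x,v_t)\le0,\ \forall v_t\in V_t,\ t\in T\}.$$

Throughout, $f_i$, $-g_i$ and $h_t(\cdot,v_t)$ are real-valued convex functions on $\mathbb R^n$, for $i=1,\dots,p$, $t\in T$ and $v_t\in V_t$. We also assume that $g_i>0$ on $F$.

## 3 Robust approximate optimality conditions

We begin with the solution concept and the constraint qualification used in [7].

**Definition 3.1** Given $\epsilon\in\mathbb R^p_+$, we call $\bar x\in F$ a *robust $\epsilon$-weakly efficient solution* of (UMFP) if no $x\in F$ satisfies

$$\frac{f_i(x)}{g_i(x)}<\frac{f_i(\bar x)}{g_i(\bar x)}-\epsilon_i,\qquad i=1,\dots,p.$$

**Definition 3.2** [7, 11] Condition (RCQC) requires the set

$$\bigcup_{v\in V,\ \eta\in\mathbb R^{(T)}_+}\operatorname{epi}\Big(\sum_{t\in T}\eta_th_t(\cdot,v_t)\Big)^*+\operatorname{epi}\delta_C^*$$

to be closed and convex.

Define the following cones in $\mathcal A$:

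$$K_C:=\{c\in\mathcal A\mid c\le\delta_C\},$$

$$K_F:=\Big\{b\in\mathcal A\ \Big|\ b\le\sum_{t\in T}\eta_th_t(\cdot,v_t)\text{ for some }\eta\in\mathbb R^{(T)}_+,\ v\in V\Big\}+K_C.$$

The cone $K_C$ is always closed and convex, and (RCQC) says exactly that $K_F$ is closed and convex. For a cone $K\subseteq\mathcal A$, write

$$X(K):=\{x\in\mathbb R^n\mid k(x)\le0,\ \forall k\in K\}.$$

Then

$$X(K_C)=C\qquad\text{and}\qquad X(K_F)=F.\tag{1}$$

Indeed, both inclusions $\supseteq$ are immediate. If $x\notin C$, then (F1) gives a member of $K_C\subseteq K_F$ that is positive at $x$. If $h_t(x,v_t)>0$, then a tangent to $h_t(\cdot,v_t)$ at $x$ is a member of $K_F$ that is positive at $x$.

The next lemma carries the proof.

**Lemma 3.1** *Let $K\subseteq\mathcal A$ be a closed convex cone with $X(K)\ne\emptyset$, and let $\psi_{ij}:\mathbb R^n\to\mathbb R$ be convex, $i=1,\dots,s$, $j=1,\dots,m$. Suppose that no $x\in X(K)$ satisfies $\sum_j\psi_{ij}(x)<0$ for all $i$. Then there are $\lambda\in\mathbb R^s_+$ with $\sum_i\lambda_i=1$, affine functions $a_{ij}\le\lambda_i\psi_{ij}$, and $k\in K$ such that*

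$$\sum_{i,j}a_{ij}+k=0.$$

*Proof* The set

$$P:=\{z=(\lambda,(a_{ij}))\in\mathbb R^s_+\times\mathcal A^{sm}\mid a_{ij}\le\lambda_i\psi_{ij}\text{ for all }i,j\}$$

is defined by homogeneous linear inequalities in $z$, so it is a closed convex cone. Put $\sigma(z):=\sum_{i,j}a_{ij}$. Fix a norm, and let $B\subseteq P$ be the convex hull of the unit vectors of $P$. By (F2), $\sigma(B)$ is compact and convex.

Suppose that $\sigma(B)$ does not meet $-K$. Since $K$ is a cone, (F1) gives a linear functional $\theta$ on $\mathcal A$ with $\theta\le0$ on $K$ and $\theta<0$ on $\sigma(B)$. By homogeneity,

$$\theta(\sigma(z))<0\qquad\text{for all } z\in P\setminus\{0\}.\tag{2}$$

Taking $\lambda=0$, $a_{11}=-1$ and all other $a_{ij}=0$ shows that $\theta(1)>0$. Rescale so that $\theta(1)=1$. Then $\theta$ is evaluation at a point $x$, namely the point whose coordinates are the values of $\theta$ on the coordinate functions. As $\theta\le0$ on $K$, we have $x\in X(K)$. For a fixed $i$, take $\lambda$ to be the $i$th coordinate vector, take $a_{ij}$ tangent to $\psi_{ij}$ at $x$ for each $j$, and set the other entries to zero. Then (2) reads $\sum_j\psi_{ij}(x)<0$. This holds for every $i$, contrary to the hypothesis.

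Hence $\sigma(z)+k=0$ for some $z=(\lambda,(a_{ij}))\in B$ and $k\in K$. Suppose that $\lambda=0$. Then $z$ is a convex combination of unit vectors of $P$ whose $\lambda$-parts all vanish. The affine entries of such a vector are nonpositive on $\mathbb R^n$, hence constant, and they are not all zero. So $k=-\sigma(z)$ is a positive constant, contrary to $X(K)\neq\emptyset$. Thus $\lambda\ne0$, and we divide $z$ and $k$ by $\sum_i\lambda_i$. □

We can now prove the theorem of Sun, Feng and Teo [7, Theorem 3.1].

**Theorem 3.1** *Let $\bar x\in F$ and $\epsilon\in\mathbb R^p_+$, and suppose that $\bar\mu_i:=\frac{f_i(\bar x)}{g_i(\bar x)}-\epsilon_i\ge0$ for $i=1,\dots,p$. Assume (RCQC). Then $\bar x$ is a robust $\epsilon$-weakly efficient solution of (UMFP) if and only if there are $\bar\lambda\in\mathbb R^p_+$ with $\sum_i\bar\lambda_i=1$, $\bar v\in V$, $\bar\eta,\epsilon^0\in\mathbb R^{(T)}_+$, $\epsilon',\epsilon''\in\mathbb R^p_+$ and $\epsilon^c\ge0$ such that*

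$$0\in\sum_{i=1}^p\Big(\partial_{\epsilon_i'}(\bar\lambda_if_i)(\bar x)+\partial_{\epsilon_i''}(-\bar\lambda_i\bar\mu_ig_i)(\bar x)\Big)+\sum_{t\in T}\partial_{\epsilon_t^0}\big(\bar\eta_th_t(\cdot,\bar v_t)\big)(\bar x)+\partial_{\epsilon^c}\delta_C(\bar x)\tag{3}$$

*and*

$$\sum_{i=1}^p(\epsilon_i'+\epsilon_i'')+\sum_{t\in T}\epsilon^0_t+\epsilon^c-\sum_{i=1}^p\bar\lambda_i\epsilon_ig_i(\bar x)=\sum_{t\in T}\bar\eta_th_t(\bar x,\bar v_t).\tag{4}$$

*Proof* The functions $\phi_i:=f_i-\bar\mu_ig_i$ are convex because $\bar\mu_i\ge0$. Since $g_i>0$ on $F$, the point $\bar x$ is robust $\epsilon$-weakly efficient exactly when no $x\in F$ satisfies $\phi_i(x)<0$ for all $i$.

Given multipliers $(\bar\lambda,\bar\eta,\bar v)$, let $\psi_1,\dots,\psi_m$ list the convex functions $\bar\lambda_if_i$ and $-\bar\lambda_i\bar\mu_ig_i$ for all $i$, and $\bar\eta_th_t(\cdot,\bar v_t)$ for $\bar\eta_t>0$. Put $\psi_0:=\delta_C$ and

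$$\ell:=\sum_{j=1}^m\psi_j=\sum_{i=1}^p\bar\lambda_i\phi_i+\sum_{t\in T}\bar\eta_th_t(\cdot,\bar v_t).$$

Since $\phi_i(\bar x)=\epsilon_ig_i(\bar x)$, condition (4) says that the tolerances occurring in (3) add up to $\ell(\bar x)$.

($\Rightarrow$) By (RCQC) and (1), Lemma 3.1 applies to $K_F$ and the single column $\phi_1,\dots,\phi_p$. It gives $\bar\lambda\in\mathbb R^p_+$ with $\sum_i\bar\lambda_i=1$ and affine minorants of the functions $\bar\lambda_i\phi_i$ whose sum is $-b-c$. Here $c\in K_C$, and $b\le\sum_t\bar\eta_th_t(\cdot,\bar v_t)$ for some $\bar\eta\in\mathbb R^{(T)}_+$ and $\bar v\in V$. Hence $\ell\ge-c$, and so

$$\ell\ge0\quad\text{on }C.\tag{5}$$

By (5) and (1), Lemma 3.1 applies again, now to $K_C$ and the single row $\psi_1,\dots,\psi_m$. It gives affine functions $a_j\le\psi_j$, $j=0,\dots,m$, with

$$a_0+a_1+\dots+a_m=0.\tag{6}$$

Put $\gamma_j:=\psi_j(\bar x)-a_j(\bar x)\ge0$. The inequality $a_j\le\psi_j$ says precisely that $\nabla a_j\in\partial_{\gamma_j}\psi_j(\bar x)$. Take the $\gamma_j$ as the tolerances, and put $\epsilon^0_t:=0$ when $\bar\eta_t=0$. The gradient of (6) gives (3). Its value at $\bar x$ gives $\sum_{j=0}^m\gamma_j=\ell(\bar x)$, which is (4).

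($\Leftarrow$) An index with $\bar\eta_t=0$ contributes $\{0\}$ to (3) and a nonnegative tolerance to (4). So there are $\gamma_j\ge0$ and $\xi_j\in\partial_{\gamma_j}\psi_j(\bar x)$, $j=0,\dots,m$, with $\sum_j\xi_j=0$ and $\sum_j\gamma_j\le\ell(\bar x)$. Adding the inequalities that define the $\xi_j$ gives, for every $x\in F$,

$$\sum_{i=1}^p\bar\lambda_i\phi_i(x)\ge\ell(x)\ge\ell(\bar x)-\sum_{j=0}^m\gamma_j\ge0.$$

Therefore the numbers $\phi_i(x)$ are not all negative. □

**Remark 3.1** Condition (RCQC) enters only in the first application of Lemma 3.1, so sufficiency holds without it. The proof uses neither compactness of $V_t$ nor continuity of $h_t$ in the uncertain parameter. Both are assumed in the Farkas lemma [7, Lemma 3.1] on which the original proof rests.

The following example displays identity (6) for a problem that has no Slater point and no exact weakly efficient solution.

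**Example 3.1** Let $C=\mathbb R^2$, $T=[1,2]$, $V_t=[-t,t]$ and $h_t(x,v_t)=v_tx_2$. Then $F=\mathbb R\times\{0\}$ and $K_F=\{x\mapsto\alpha x_2-r\mid\alpha\in\mathbb R,\ r\ge0\}$, so (RCQC) holds. Take

$$f_1(x)=e^{x_1}+1,\quad f_2(x)=e^{x_1}+2,\quad g_1(x)=1-x_2,\quad g_2(x)=1-2x_2.$$

For $\bar x=0$ and $\epsilon=(1,1)$ we get $\bar\mu=(1,2)$. Choose $\bar\lambda=(\frac12,\frac12)$, $\bar v_t=-1$ for all $t$, $\bar\eta_1=\frac52$, and $\bar\eta_t=0$ for $t\ne1$. The functions $\delta_C$, $\frac12f_1$, $\frac12f_2$, $-\frac12g_1$, $-g_2$ and $\frac52h_1(\cdot,-1)$ have the respective affine minorants

$$0,\qquad\tfrac12,\qquad1,\qquad\tfrac12(x_2-1),\qquad2x_2-1,\qquad-\tfrac52x_2,$$

whose sum is zero. The gaps at $\bar x$ are $\epsilon_1'=\epsilon_2'=\frac12$, and all other gaps vanish. Thus (3) and (4) hold, and $\bar x$ is robust $\epsilon$-weakly efficient.

## 4 Robust approximate saddle points

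Inequality (5) also yields the saddle point theorem [7, Theorem 4.3]. For $w,w'\in\mathbb R^p$, write $w\prec w'$ if $w_i<w_i'$ for all $i$. With $\bar\mu$ as in Theorem 3.1, put $\bar\epsilon:=(\epsilon_ig_i(\bar x))_{i=1}^p$ and

$$L_{\bar\mu}(x,\eta,v):=\Big(f_i(x)-\bar\mu_ig_i(x)+\sum_{t\in T}\eta_th_t(x,v_t)\Big)_{i=1}^p.$$

**Definition 4.1** [7] A triple $(\bar x,\bar\eta,\bar v)\in C\times\mathbb R^{(T)}_+\times V$ is a *robust $\epsilon$-weak saddle point* if, for all $(x,\eta,v)\in C\times\mathbb R^{(T)}_+\times V$,

$$L_{\bar\mu}(x,\bar\eta,\bar v)+\bar\epsilon\not\prec L_{\bar\mu}(\bar x,\bar\eta,\bar v)\not\prec L_{\bar\mu}(\bar x,\eta,v)-\bar\epsilon.$$

**Theorem 4.1** *Under the assumptions of Theorem 3.1, let $\bar x$ be a robust $\epsilon$-weakly efficient solution of (UMFP). Then $(\bar x,\bar\eta,\bar v)$ is a robust $\epsilon$-weak saddle point for some $\bar\eta\in\mathbb R^{(T)}_+$ and $\bar v\in V$.*

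*Proof* Take the multipliers in (5). Since $\bar x\in F$, we have $\ell(\bar x)\le\langle\bar\lambda,\bar\epsilon\rangle$. Together with (5), this gives

$$\ell(x)+\langle\bar\lambda,\bar\epsilon\rangle\ \ge\ \ell(\bar x)\ \ge\ \sum_{t\in T}\eta_th_t(\bar x,v_t)$$

for all $(x,\eta,v)\in C\times\mathbb R^{(T)}_+\times V$. These three numbers are the inner products of $\bar\lambda$ with the three vectors in Definition 4.1. As $w\prec w'$ implies $\langle\bar\lambda,w\rangle<\langle\bar\lambda,w'\rangle$, the claim follows. □

## 5 Conclusions

We have proved the robust approximate optimality theorem of Sun, Feng and Teo, with no additional hypothesis, from two applications of one elementary separation lemma. The two optimality conditions express the fact that suitable affine minorants of the weighted data add up to zero. The intermediate Lagrangian inequality also gives the approximate saddle point theorem. Finite dimensionality is used in the compactness of the base $B$, and we make no claim about infinite-dimensional decision spaces.

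## References

1. Dinkelbach, W.: On nonlinear fractional programming. Manag. Sci. **13**, 492–498 (1967)
2. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
3. Lee, J.H., Lee, G.M.: On ε-solutions for robust fractional optimization problems. J. Inequal. Appl. **2014**, 501 (2014)
4. Zeng, J., Xu, P., Fu, H.Y.: On robust approximate optimal solutions for fractional semi-infinite optimization with uncertainty data. J. Inequal. Appl. **2019**, 45 (2019)
5. Kim, M.H., Kim, G.S., Lee, G.M.: On ε-optimality conditions for multiobjective fractional optimization problems. Fixed Point Theory Appl. **2011**, 6 (2011)
6. Moustaid, M.B., Dali, I.: Approximate optimality conditions for approximate efficiency in semi-infinite multiobjective fractional programming problem. Control Cybern. **53**, 429–455 (2024)
7. Sun, X.K., Feng, X.Y., Teo, K.L.: Robust optimality, duality and saddle points for multiobjective fractional semi-infinite optimization with uncertain data. Optim. Lett. **16**, 1457–1476 (2022)
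8. Dinh, N., Goberna, M.A., López, M.A., Son, T.Q.: New Farkas-type constraint qualifications in convex infinite programming. ESAIM Control Optim. Calc. Var. **13**, 580–597 (2007)
9. Jeyakumar, V., Li, G.Y.: Strong duality in robust convex programming: complete characterizations. SIAM J. Optim. **20**, 3384–3407 (2010)
10. Sun, X.K., Li, X.B., Long, X.J., Peng, Z.Y.: On robust approximate optimal solutions for uncertain convex optimization and applications to multi-objective optimization. Pac. J. Optim. **13**, 621–643 (2017)
11. Sun, X.K., Fu, H.Y., Zeng, J.: Robust approximate optimality conditions for uncertain nonsmooth optimization with infinite number of constraints. Mathematics **7**, 12 (2019)
12. Fan, K., Glicksberg, I., Hoffman, A.J.: Systems of inequalities involving convex functions. Proc. Amer. Math. Soc. **8**, 617–622 (1957)
13. Goberna, M.A., López, M.A.: Linear Semi-infinite Optimization. Wiley, Chichester (1998)
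14. Klee, V.L.: Separation properties of convex cones. Proc. Amer. Math. Soc. **6**, 313–318 (1955)
15. Goberna, M.A., Kanzi, N.: Optimality conditions in convex multiobjective SIP. arXiv:1608.03115 (2016)
16. Simons, S.: Bootstrapping the Mazur–Orlicz–König theorem. arXiv:1512.08020 (2015)
17. Jeyakumar, V.: Asymptotic dual conditions characterizing optimality for infinite convex programs. J. Optim. Theory Appl. **93**, 153–165 (1997)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
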